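# Iterated Logarithms in the Worst-Case Rate of Proximal CPD-ALS with Bounded Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Aggour, Gittens and Yener proved that sketched proximal alternating least squares for the canonical polyadic decomposition (CPD) reaches an $O(T^{-1/2})$-approximate critical point in $T$ sweeps, given bounded iterates and sufficient decrease. This work determines how far that rate can be improved. We consider third-order tensors of bounded spectral norm, and runs with bounded factors, sufficient decrease, steps bounded by a multiple of the gradient, and optional column normalization. For each fixed rank $R$, over all dimensions and all initial squared errors $F_0\ge1$, the worst-case value of $\min_{t\le T}\|\nabla F\|/\sqrt{F_0}$ is

$$\Theta\left(\sqrt{\frac{\log^{(R+1)}T}{T\,\log^{(R)}T}}\right),$$

where $\log^{(j)}$ is the $j$-fold iterated logarithm. Thus the known bound can be improved at every fixed rank, but the gain shrinks by one logarithm with each added component. At rank $O(\log^*T)$ the known bound is tight up to a constant. The lower bounds are attained by the unsketched, normalized iteration from a chosen starting point, on tensors with dimensions $O(\log^2T)$.

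## 1. Introduction

The canonical polyadic decomposition is a standard tool for finding latent factors in multiway data (Kolda & Bader, 2009). For a tensor $\mathcal X\in\mathbb R^{I_1\times I_2\times I_3}$, one seeks factor matrices $p=(A,B,C)$ with $R$ columns that minimize

$$F(p)=\|\mathcal X-[\![p]\!]\|^2,\qquad [\![p]\!]=\sum_{i=1}^Ra_i\circ b_i\circ c_i .$$

Alternating least squares (CPD-ALS) updates one factor matrix at a time. Sketching makes the updates cheaper, and proximal regularization stabilizes them. Aggour et al. (2020) showed that if the factors stay bounded and each sketched solve decreases $F$ sufficiently, then

$$\min_{t\le T}\|\nabla F(p_t)\|=O\Big(\sqrt{F(p_0)/T}\Big).\tag{1}$$

This is the rate that descent methods have on arbitrary smooth functions. The CPD objective, however, is a highly structured polynomial of degree six. Does its structure give a faster rate, uniformly in the dimensions? Would more accurate sketches help? We answer both questions for the class of runs defined in § 2. The main contributions are as follows.

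1. Theorem 1 constructs tensors and starting points for which the gradient stays of order at least $T^{-1/2}$ for $T$ sweeps, although the initial error is only $O(\log^{(R)}T/\log^{(R+1)}T)$. It covers every choice of sketches that meets Assumptions 1–3, however adaptive. Exact solves with column normalization meet these assumptions.

2. Theorem 2 proves the matching improvement of (1) when $F(p_0)\ge1$. It makes no assumption on the dimensions or on the conditioning of the Khatri–Rao products.

3. Together the theorems show that the rank is the height of a tower. On tensors with $\|\mathcal X\|^2\le k$, the longest horizon $T$ over which the gradient can stay of order $T^{-1/2}$ is $\exp^{(R)}(\Theta(k\log k))$, for fixed $R$ and large $k$.

We state the assumptions and results in § 2 and explain the mechanism in § 3. Related work is discussed in § 4, and § 5 concludes. Complete proofs are in the supplementary material.

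### 1.1. Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm. Tensors are identified with trilinear forms, and $\|\cdot\|_2$ is the spectral norm of a matrix or form. The mode-$i$ unfolding of $\mathcal X$ is $X_{(i)}$, and $\odot$ is the Khatri–Rao product. For $Z=(Z_1,Z_2,Z_3)$, the tensor $\mathcal G\times Z$ is obtained by applying $Z_i$ in mode $i$ of $\mathcal G$. The relation $\lesssim$ hides a constant factor. The number of logarithms needed to bring $T$ below $1$ is $\log^*T$, and

$$\Lambda_R(T)=\log^{(R)}T\,/\,\log^{(R+1)}T .$$

## 2. Sketched Proximal CPD-ALS

Given a sketching matrix $S$ and $\lambda>0$, the algorithm replaces $A$ by

$$A^+=\operatorname{argmin}_{A'}\ \|(X_{(1)}-A'(C\odot B)^T)S\|^2+\lambda\|A'-A\|^2,$$

and then treats $B$ and $C$ in the same way. This sweep takes $p_t$ to $p_t^+$. We obtain $p_{t+1}$ from $p_t^+$ by an optional rescaling of columns that preserves each rank-one term. The *normalized* iteration gives $A$ and $B$ unit columns and absorbs the weights into $C$.

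For a constant $M\ge1$, an *$M$-run* is any sequence of block updates and rescalings in this order that satisfies the next two assumptions.

**Assumption 1 (Bounded Iterates)** *The tensor and all factor matrices, before and after rescaling, have spectral norm at most $M$.*

**Assumption 2 (Sufficient Decrease and Bounded Steps)** *Every update of $A$ decreases $F$ by at least $M^{-1}\|\nabla_AF\|^2$ and satisfies $\|A^+-A\|\le M\|\nabla_AF\|$. The gradient is evaluated just before the update. The same holds for $B$ and $C$.*

The first half of Assumption 2 is the decrease condition of Aggour et al. (2020). The second half records the effect of the proximal term. It holds whenever the sketched gradient is at most $2\lambda M$ times as long as the true one.

For unsketched solves, put $\Gamma=(C\odot B)^T(C\odot B)$. The step is $\Delta=-\frac12\nabla_AF\,(\Gamma+\lambda I)^{-1}$ and the decrease is $\operatorname{tr}\Delta(\Gamma+2\lambda I)\Delta^T$. So both halves hold, with a constant depending only on $\lambda$ and the bound on the factors.

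Assumption 1 bounds the Hessian of $F$ in terms of $M$ alone, since $\|C\odot B\|_2\le M^2$ and $\|\mathcal X-[\![p]\!]\|_2\le M+M^3$. The three block gradients used in a sweep therefore have total norm comparable to $\|\nabla F(p_t)\|$. Hence, with constants depending only on $M$,

$$\|p_t^+-p_t\|\lesssim\|\nabla F(p_t)\|,\qquad F(p_t)-F(p_{t+1})\gtrsim\|\nabla F(p_t)\|^2.\tag{2}$$

Summing the second inequality gives (1) for every $M$-run.

### 2.1. The Worst-Case Rate

The lower bound also needs control of the scaling of the columns. The normalized iteration has this automatically.

**Assumption 3 (Column Scaling)** *The columns of $A_t$ and $B_t$ have norm at least $1/M$.*

**Theorem 1 (Slow Convergence)** *Fix $M$. There is $c_M>0$ with the following properties.*

*(a) For each fixed $R\ge1$ and all large $T$, there are a tensor with dimensions $O(\log^2T)$ and a rank-$R$ starting point $p_0$ with $1\le F(p_0)\le\|\mathcal X\|^2=O(\Lambda_R(T))$, such that every $M$-run from $p_0$ satisfying Assumption 3 has*
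$$\min_{t\le T}\|\nabla F(p_t)\|\ge c_M/\sqrt T .$$

*(b) For all large $T$, the same gradient bound holds for an instance with $F(p_0)=O(1)$ and $R=O(\log^*T)$.*

*(c) For each $\lambda>0$ and $M\ge M_0(\lambda)$, the unsketched normalized iteration is such a run on these instances. If $R=1$, so is the unsketched iteration without normalization.*

**Theorem 2 (Improved Rate)** *Fix $M$ and $R$. For $T\ge T_0(M,R)$, every rank-$R$ $M$-run, on a tensor of any dimensions, satisfies*
$$\min_{t\le T}\|\nabla F(p_t)\|^2\lesssim\frac{\max\{F(p_0),1\}}{T\,\Lambda_R(T)},$$
*with a constant depending only on $M$ and $R$.*

**Corollary 3 (Exact Rate)** *Fix $R$ and a sufficiently large $M$. Over all rank-$R$ $M$-runs with $F(p_0)\ge1$, the supremum of $\min_{t\le T}\|\nabla F(p_t)\|/\sqrt{F(p_0)}$ is $\Theta\big((T\Lambda_R(T))^{-1/2}\big)$.*

## 3. Gear Trains in the CPD Objective

This section is an informal guide to the proofs. We group coordinates of the factors into complex numbers, called *wheels*. The tensor rewards configurations in which each wheel turns a fixed multiple faster than the previous one. Turning the first wheel through one radian lowers $F$ by a constant, but forces the last wheel through $N$ radians. This creates a valley of length about $N$ and slope about $1/N$, which takes about $N^2$ sweeps to descend.

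A wheel in a component of weight $\sigma$ adds about $\sigma^2$ to $\|\mathcal X\|^2$. With budget $k$, the first component carries about $k$ wheels. Auxiliary coordinates of negligible cost let it reach the ratio $N_1=k^{\Omega(k)}$.

The force on its last wheel is only about $1/N_1$. A second component of weight $N_1^{-c}$, for a small constant $c$, can withstand that force. Being light, it can afford a power of $N_1$ many wheels, so it exponentiates the ratio. Each further component does so again.

For the upper bound, we show that the values of $F$ at approximate critical points form a set of small measure. Where the Khatri–Rao products have smallest singular value $\rho$, only $\operatorname{poly}(k/\rho)$ directions can be degenerate, and real algebraic geometry bounds the measure. Where $\rho$ is too small for this, one rank-one term can be removed. There are only $R$ ranks to pass through, and each accounts for one logarithm.

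## 4. Related Work

The closest work is that of Aggour et al. (2020). Li et al. (2013) studied proximal ALS without sketching. Łojasiewicz inequalities give convergence of the iterates for bounded proximal runs and for rank-one ALS (Xu & Yin, 2013; Wang et al., 2015; Uschmajew, 2014). At rank one, Espig & Khachatryan (2015) gave an example of sublinear convergence, and Hu & Li (2018) gave dimension-dependent rates. Hu et al. (2025) proved fast local convergence for incoherent tensors. These results describe the eventual or local behavior on a given tensor. To our knowledge, the optimal dimension-free rate was not known at any rank.

For general smooth functions, $T^{-1/2}$ is optimal (Cartis et al., 2010; Carmon et al., 2020). The hard functions there are not CPD objectives. Theorem 2 shows that fixed-rank CPD is slightly easier.

Our proofs borrow several ideas. Long valleys produced by frequency doubling appear in Nesterov's Chebyshev–Rosenbrock function (Jarre, 2013). A constant drop along an almost critical curve recalls the counterexamples to Sard's theorem of Whitney (1935) and Kupka (1965). Bounding near-critical values by polynomial approximation is due to Yomdin (1983). D'Acunto & Kurdyka (2021) give explicit bounds for polynomials, and Lerario et al. (2024) treat infinite dimensions under exponential approximability hypotheses. Our elimination of nondegenerate directions is the reduction used by Smale (1965). What we add is the realization of such valleys in CPD at optimal Frobenius cost, the coupling of components at different scales, and the matching induction on rank.

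## 5. Conclusions & Future Work

For $M$-runs with $F(p_0)\ge1$, the bound (1) can be improved by a factor of order exactly $\sqrt{\Lambda_R(T)}$. Its exponent cannot be improved even at rank one with exact solves.

These are worst-case statements, and the thresholds on $T$ are very large. The lower bound uses a chosen starting point, and random initialization remains open. For $R\ge2$ we have not shown that the iteration without normalization satisfies Assumptions 1 and 3 on our instances. Finally, the theorems do not cover sketches aggressive enough to violate sufficient decrease. It would be interesting to know whether their noise can improve the worst-case rate.

## References

Aggour, K. S., Gittens, A., and Yener, B. Adaptive sketching for fast and convergent canonical polyadic decomposition. *ICML*, PMLR 119, 2020.

Carmon, Y., Duchi, J. C., Hinder, O., and Sidford, A. Lower bounds for finding stationary points I. *Math. Program.*, 184, 2020.

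Cartis, C., Gould, N. I. M., and Toint, Ph. L. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM J. Optim.*, 20, 2010.

D'Acunto, D. and Kurdyka, K. Bounds for gradient trajectories and geodesic diameter of real algebraic sets. *Bull. London Math. Soc.*, 38, 2006.

D'Acunto, D. and Kurdyka, K. Bounding the length of gradient trajectories. *Ann. Polon. Math.*, 127, 2021.

Espig, M. and Khachatryan, A. Convergence of alternating least squares optimisation for rank-one approximation to high order tensors. arXiv:1503.05431, 2015.

Hu, N., Iwen, M. A., Needell, D., and Wang, R. Convergence of the alternating least squares algorithm for CP tensor decompositions. arXiv:2505.14037, 2025.

Hu, S. and Li, G. Convergence rate analysis for the higher order power method in best rank one approximations of tensors. *Numer. Math.*, 140, 2018.

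Jarre, F. On Nesterov's smooth Chebyshev–Rosenbrock function. *Optim. Methods Softw.*, 28, 2013.

Kolda, T. G. and Bader, B. W. Tensor decompositions and applications. *SIAM Rev.*, 51, 2009.

Kupka, I. Counterexample to the Morse–Sard theorem in the case of infinite-dimensional manifolds. *Proc. Amer. Math. Soc.*, 16, 1965.

Lerario, A., Rizzi, L., and Tiberio, D. Sard properties for polynomial maps in infinite dimension. arXiv:2407.02296, 2024.

Li, N., Kindermann, S., and Navasca, C. Some convergence results on the regularized alternating least-squares method for tensor decomposition. *Linear Algebra Appl.*, 438, 2013.

Milnor, J. On the Betti numbers of real varieties. *Proc. Amer. Math. Soc.*, 15, 1964.

Smale, S. An infinite dimensional version of Sard's theorem. *Amer. J. Math.*, 87, 1965.

Uschmajew, A. A new convergence proof for the higher-order power method and generalizations. arXiv:1407.4586, 2014.

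Wang, X., Navasca, C., and Kindermann, S. On accelerating the regularized alternating least square algorithm for tensors. arXiv:1507.04721, 2015.

Whitney, H. A function not constant on a connected set of critical points. *Duke Math. J.*, 1, 1935.

Xu, Y. and Yin, W. A block coordinate descent method for regularized multiconvex optimization with applications to nonnegative tensor factorization and completion. *SIAM J. Imaging Sci.*, 6, 2013.

Yomdin, Y. The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.*, 264, 1983.

---

# Supplementary Material

## A. Proof of Theorem 1

In §§ A.1–A.4 all implied constants are absolute, and $K$ and $k$ exceed a large absolute constant.

### A.1. Trains and Perturbations

A *$(K,N)$-train of rank $R$* consists of the following data:

- a tensor $\mathcal X$;
- an orthogonal circle action $g_\theta$ on the three mode spaces, whose generator $J$ has $\|J\|_2\le2N$;
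- unit vectors $\mathbf e_1,\dots,\mathbf e_R$ in each mode, fixed by $g_\theta$ and called *anchors*;
- a complex coordinate $z$ on mode 2 with $z(g_\theta b)=e^{\mathrm iN\theta}z(b)$;
- a continuous curve $v(\theta)$, $\theta\in\mathbb R$, in the affine slice
$$\Sigma=\{p:\ \langle a_i,\mathbf e_i\rangle=\langle b_i,\mathbf e_i\rangle=1\text{ for all }i,\quad \operatorname{Im}z(b_R)=0\}.$$

Put $\mathcal X_\theta=g_{-\theta}\mathcal X$ and $F_\theta(p)=F(g_\theta p)=\|\mathcal X_\theta-[\![p]\!]\|^2$. We require the following for every $\theta$.

**(T1)** The norms of $v(\theta)$, of $\mathcal X_\theta$, and of the first three derivatives of $\mathcal X_\theta$ are at most $K$.

**(T2)** The point $v(\theta)$ is critical for $F_\theta|_\Sigma$, with Hessian at least $1/K$.

**(T3)** At $v(\theta)$, the three Khatri–Rao products have $\sigma_{\min}\ge1/K$. Moreover $z(b_R)\ge1/2$ and $\operatorname{Re}\omega\ge1/K$. Here $\omega$ is the $(z,\mathbf e_R)$ entry of $\Pi(\mathbf e_R\circ\mathbf e_R)$, and $\Pi$ is the orthogonal projector onto $\operatorname{span}\{b_i\circ c_i\}$.

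The *slope* of the train is $(\partial_\theta F_\theta)(v(\theta))=-2\langle\partial_\theta\mathcal X_\theta,[\![v(\theta)]\!]\rangle$. By (T1), derivatives of $F_\theta(p)$ in $(\theta,p)$ of order at most three are $K^{O(1)}$ within unit distance of the curve.

**Lemma 4 (Perturbation)** *Let $f$ have a critical point $u_0$ with Hessian at least $1/K$, and derivatives of orders one to three bounded by $K$. All derivative bounds are on unit neighborhoods.*

*(a) If the first two derivatives of $h$ are at most $\gamma\le K^{-4}$, then $f+h$ has a critical point $u_0-\nabla^2f(u_0)^{-1}\nabla h(u_0)+O(\gamma^2K^{O(1)})$ with Hessian at least $1/(2K)$.*

*(b) Let $\chi(u,\psi)$ obey the same derivative bounds as $f$, and let $\chi(u_0,\cdot)$ have a critical point $\psi_0$ with Hessian at least $1/K$. Let $\delta\le K^{-12}$, and let the first two derivatives of $h(u,\psi)$ be at most $\delta^2$. Then $f+\delta\chi+h$ has a critical point within $\sqrt\delta K^{O(1)}$ of $(u_0,\psi_0)$, with Hessian at least $\delta/(2K)$.*

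*These points depend continuously on the data.*

*Proof.* In (a), $f+h$ is $1/(2K)$-strongly convex on the ball of radius $1/(4K^2)$ about $u_0$, and its gradient at $u_0$ is at most $\gamma$. It therefore has a unique critical point in the ball, within $2K\gamma$ of $u_0$. Taylor expansion of the gradient gives the formula.

In (b), substitute $u=u_0+\sqrt\delta\,x$ and divide by $\delta$. Up to a constant, the result is $\frac12x^T\nabla^2f(u_0)x+\chi(u_0,\psi)$ plus a function whose first two derivatives are $O(K\sqrt\delta)$. Now apply (a). Continuity follows from uniqueness. ∎

We will apply (b) in local parametrizations of a slice that have derivative $K^{O(1)}$. At a critical point, passing to Euclidean coordinates then costs only a factor $K^{O(1)}$ in the Hessian bound.

### A.2. A Doubling Chain

Let $2\le m\le n$ and $V=\mathbb R\oplus\mathbb C^n$, with anchor coordinate $0$ and wheels $1,\dots,n$. Let $g_\theta$ multiply wheel $j$ by $e^{\mathrm i2^{j-1}\theta}$ for $j\le m$. Put $r_0=r_n=1$, $r_j=1/j$ otherwise, and $\rho=\sum_{j=0}^nr_j^2\le4$. The mode spaces are $V$, $V$ and $\mathbb R\oplus(V\otimes V)$. Rotations of $V$ act on the third space in the induced way, fixing its anchor coordinate $c_0$.

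**Lemma 5 (Doubling Chain)** *There are an absolute $\tau\in(0,\frac12)$ and a tensor with the following properties.*

1. *$\|\mathcal X\|^2=\Theta(n)$ and $\|\mathcal X\|_2\le2$. The first three derivatives of $\mathcal X_\theta$ have norm $n^{O(1)}$.*
2. *$\mathcal X$ is invariant under rotation of each wheel $j>m$.*
3. *On the slice $a_0=b_0=1$, $\operatorname{Im}b_j=0$ for $m\le j\le n$, the rank-one objective $F_\theta$ has a critical point with $a=b=(r_j)$, $\|c\|=O(1)$ and $c_0=1/(10\rho^2)$. Its value is a constant plus $\tau\cos\theta$, and its Hessian is at least $n^{-O(1)}$.*

*The same holds with $0$ in place of $\tau$. This undriven tensor is also invariant under $g_\theta$.*

*Proof.* We design a positive definite quadratic form $P$ on $V\otimes V$, and then a tensor with $\|\mathcal X(a,b,\cdot)\|^2=P(ab^T)$.

**The base form.** Give each real coordinate $\mu$ belonging to index $j$ the weight $s_\mu=\frac1{10}(1+j)^{-2}$, so that $\sum s_\mu<1/4$. Define

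$$\|Z\|_*^2=(\operatorname{tr}Z)^2+\sum_{\mu,\nu}(s_\mu+s_\nu)Z_{\mu\nu}^2,\qquad P_0(Z)=\|Z\|_*^2-2\operatorname{tr}Z\sum_\mu s_\mu Z_{\mu\mu}.$$

Cauchy–Schwarz gives $\frac12\|Z\|_*^2\le P_0(Z)\le\frac32\|Z\|_*^2$. Lagrange's identity gives

$$Q_0:=\|a\|^2\|b\|^2-P_0(ab^T)=\sum_{\mu<\nu}(1-s_\mu-s_\nu)(a_\mu b_\nu-a_\nu b_\mu)^2.$$

In particular, $Q_0\ge\frac12\|a-b\|^2$ when $a_0=b_0=1$.

**The penalty and the drive.** Put $x_j=a_j/r_j$ and $y_j=b_j/r_j$. For $a_0=b_0=1$, define

$$Q_1=(\langle a,b\rangle-\rho)^2+\sum_{j=1}^nj^{-8}(\operatorname{Re}x_j\bar y_j-1)^2+\sum_{j=1}^{m-1}j^{-8}|x_{j+1}-x_jy_j|^2,$$

$$U=\operatorname{Re}x_1\bar y_1-\tfrac12|x_1|^2-\tfrac12+\mathrm i\sum_{j=1}^{m-1}2^{-j}\operatorname{Im}(2y_j\bar x_j+x_j^2\bar y_{j+1}),$$

$$H=\rho^2y_1(1-U)+\rho(\|a\|^2-\rho)y_1+\rho(\|b\|^2-\rho)x_1 .$$

Homogenize $Q_1$ and $H$ to bidegree $(2,2)$ using $a_0$ and $b_0$. Writing each monomial as a product of two bilinear ones, and reading $\langle a,b\rangle$ as $\operatorname{tr}Z$, turns them into quadratic forms in $Z=ab^T$. Under $g_\theta$, the form $Q_1$ is invariant and $H$ is multiplied by $e^{\mathrm i\theta}$. Both are invariant under rotations of wheels $j>m$.

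A bilinear monomial in $x,y$ with indices at most $j$ is $O((1+j)^3\|Z\|_*)$. Also $\|a\|^2y_0y_1=\sum_\mu(a_\mu y_0)(a_\mu y_1)=O(\|Z\|_*^2)$, and likewise for $\|b\|^2x_0x_1$. Hence $Q_1$ and $|H|$ are $O(\|Z\|_*^2)$. For small absolute constants $\kappa$ and $\tau$,

$$P=P_0-\kappa Q_1-\tau\operatorname{Re}H$$

lies between $\frac14\|Z\|_*^2$ and $2\|Z\|_*^2$.

**The tensor.** The form $P'=P-Z_{00}^2/100$ is at least $\frac18\|Z\|_*^2$. Regard it as a matrix and set

$$\mathcal X(a,b,\cdot)=\big(a_0b_0/10,\ P'^{1/2}(a\otimes b)\big).$$

Then $\|\mathcal X\|^2=\operatorname{tr}P=\Theta(n)$ and $\|\mathcal X\|_2\le2$. The square root inherits the symmetries of $P'$. The rotated form $P'_\theta$ is a trigonometric polynomial of degree one in $\theta$, with spectrum in $[n^{-O(1)},n^{O(1)}]$. So the first three derivatives of its square root are $n^{O(1)}$. This proves 1 and 2.

**The critical point.** Let $c^*=\mathcal X_\theta(a,b,\cdot)/(\|a\|^2\|b\|^2)$. Completing the square in $c$ gives

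$$F_\theta=\|\mathcal X\|^2-1+\tau\cos\theta+\frac{Q_0+\kappa Q_1+\tau\operatorname{Re}\big[e^{\mathrm i\theta}(H-\|a\|^2\|b\|^2)\big]}{\|a\|^2\|b\|^2}+\|a\|^2\|b\|^2\|c-c^*\|^2.\tag{3}$$

On the slice write $x_j=1+\xi_j$ and $y_j=1+\eta_j$. The sum of squares $Q_0+Q_1$ vanishes at $\xi=\eta=0$. Let $q$ be its quadratic part. Its individual terms give

$$|\xi_j-\eta_j|\lesssim j\sqrt q,\qquad|\operatorname{Re}\eta_j|\lesssim j^4\sqrt q,\qquad|\eta_{j+1}-2\eta_j|\lesssim j^4\sqrt q\quad(j<m).$$

Since $\operatorname{Im}\eta_j=0$ for $j\ge m$, summing the last bound backwards gives $|\xi_j|+|\eta_j|\lesssim j^4\sqrt q$ for every $j$. The linear parts of $\|a\|^2-\rho$ and $\|b\|^2-\rho$ are $O(\sqrt q)$, because $Q_1$ controls their sum and $Q_0$ their difference.

The function $U$ vanishes at $\xi=\eta=0$. Its linear part telescopes:

$$\operatorname{Re}\eta_1+\mathrm i\sum_{j<m}2^{-j}\operatorname{Im}(2\eta_j-\eta_{j+1})=\eta_1 .$$

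Therefore

$$H-\|a\|^2\|b\|^2=\rho^2\big(y_1(1-U)-1\big)+\rho(\|a\|^2-\rho)\eta_1+\rho(\|b\|^2-\rho)\xi_1-(\|a\|^2-\rho)(\|b\|^2-\rho)$$

has no constant or linear part, and its quadratic part is $O(q)$.

Take $\tau$ small relative to $\kappa$. The numerator in (3) then vanishes to second order, with quadratic part $\gtrsim q\ge n^{-O(1)}(\|\xi\|^2+\|\eta\|^2)$. Since $c^*$ has bounded derivative in $(a,b)$, this proves 3. ∎

### A.3. A Train of Rank One

**Lemma 6 (First Component)** *Let $N$ be a power of two with $2^k\le N\le k^{k/2}$. There is a rank-one $(k^{O(\sqrt k)},N)$-train with dimensions $O(k^2)$ and $\|\mathcal X\|^2=\Theta(k)$. Both $\|\mathcal X\|_2$ and $\|v\|$ are $O(1)$, and the slope is within $1/k$ of $-\tau\sin\theta$.*

*Proof.* Let $d$ be the power of two in $(\sqrt k/2,\sqrt k]$. Write $N=2^{m-1}d^{\,n-m}$ with $k<m\le2k$ and $0\le n-m\le k$. Start from the driven tensor of Lemma 5. If $n=m$, skip the next two steps.

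**Computing powers.** For $m\le j<n$ and $1\le l\le d$, add a complex coordinate $w_{j,l}$. It belongs to mode 3 for odd $l$ and to mode 1 for even $l$. Let it rotate $l$ times as fast as wheel $j$, and put $w_{j,0}=a_0$. In these coordinates the Hessian is diagonal with entries $2D_l$, where $D_l$ is $\|a\|^2\|b\|^2$ or $\|b\|^2\|c\|^2$. Both are $\Theta(1)$.

Add to the tensor the invariant trilinear form

$$\gamma\sum_{j,l}\operatorname{Re}(\bar w_{j,l}\,w_{j,l-1}\,b_j),$$

where $\gamma$ is a sufficiently high fixed power of $1/k$. By Lemma 4(a) the critical point persists. There $b_j\ge1/(2n)$ is real for $j\ge m$, and stationarity in $w$ reads

$$D_lw_{j,l}=\gamma b_j(w_{j,l-1}+w_{j,l+1}),\qquad w_{j,0}=1,\quad w_{j,d+1}=0 .$$

The Neumann series of this system converges and has nonnegative terms. So $w_{j,d}$ is real and at least $\prod_l(\gamma b_j/D_l)\ge k^{-O(d)}$.

**Coupling the wheels.** Add the form $\delta\sum_j\operatorname{Re}(w_{j,d}\,\bar b_{j+1})\,c_0$, and drop the constraints $\operatorname{Im}b_j=0$ for $m\le j<n$. Parametrize the enlarged slice by taking $u$ in the old slice, applying $g_{\psi_m/2^{m-1}}$, and rotating wheel $j$ by $\psi_j$ for $m<j<n$. Put $\psi_n=0$.

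Up to a constant, the new objective is $F_{\theta+\psi_m/2^{m-1}}(u)+\delta\chi(u,\psi)$. At the old critical point,

$$\chi=-2\sum_jc_0\,w_{j,d}\,b_{j+1}\cos(d\psi_j-\psi_{j+1}).$$

This is critical at $\psi=0$, with Hessian at least $k^{-O(d)}$. The difference $F_{\theta+\psi_m/2^{m-1}}-F_\theta$ has first and second derivatives at most $k^{O(1)}2^{-k}$. Since $d\le\sqrt k$, Lemma 4(b) applies with a suitable $\delta=k^{-\Theta(d)}$.

**The train.** Extend $g_\theta$ by giving wheel $j>m$ the frequency $2^{m-1}d^{\,j-m}$, and let $z(b)=b_n$. All added forms are invariant under this action, so $\partial_\theta\mathcal X_\theta$ is unchanged. We have obtained (T1) and (T2).

The critical point has moved by less than any prescribed fixed power of $1/k$. This gives the slope and norm bounds. It also gives (T3), because $\omega=b_nc_0^2/(\|b\|^2\|c\|^2)=\Theta(1)$. ∎

### A.4. Adding a Component

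**Lemma 7 (Exponentiation)** *There is an absolute $D$ with the following property. Given a $(K,N)$-train of rank $R$ with $N\ge K^D$, and $2\le m\le K$, there is a $(K^D,2^{m-1}N)$-train of rank $R+1$ with $O(m^2)$ new coordinates.*

*Its tensor is within $1/K$ of the old tensor padded with zeros, and its slope is within $1/K$ of the old slope. Its curve is within $1/K$ of the direct sum of a rotated copy of $v(\theta)$ and a column triple of norm $O(1)$ in the new coordinates.*

*Proof.* In this proof $\tilde O$ hides factors $K^{O(1)}$. We choose $\gamma$, then $\delta$, as sufficiently high fixed powers of $1/K$, and choose $D$ last.

**The direct sum.** Take the undriven tensor of Lemma 5 with $n=m$, and multiply it and its vector $c$ by $K^{-3}$. Denote its critical point by $(a',b',c')$ and its anchors by $\mathbf e'$. Write $\mathbf e=\mathbf e_R$. Form the direct sum with the old tensor, impose the constraints of both slices, and let $g_\theta$ act on the new coordinates through the angle $N\theta$.

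Call the entries of old columns in new coordinates, and of the new columns in old coordinates, the *mixed entries*. Up to terms of degree at least three in these entries, the objective is the sum of the two separate objectives and six quadratic forms. Each form is given by the Gram matrix of a Khatri–Rao product of the old or the new factors. By (T2) and (T3), $v(\theta)\oplus(a',b',c')$ is critical, with Hessian at least $K^{-O(1)}$.

**Creating an overlap.** Add the tensor

$$\gamma\,(\mathbf e'\circ\mathbf e\circ\mathbf e'+\mathbf e'\circ\mathbf e'\circ\mathbf e).$$

It is invariant when the old and new coordinates are rotated separately. By Lemma 4(a), the critical point changes, up to $\tilde O(\gamma^2)$, only by

$$b'\mapsto b'+\gamma\mu_2\mathbf e,\quad c'\mapsto c'+\gamma\mu_3\mathbf e,\qquad \mu_2=\frac{c_0'}{\|a'\|^2\|c'\|^2},\quad\mu_3=\frac1{\|a'\|^2\|b'\|^2}.$$

Both $\mu_2$ and $\mu_3$ are at least $K^{-O(1)}$.

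Let $x$ be the first new wheel in mode 1, so that $x(a')=1$. Consider the complex matrix obtained by applying $x$ to mode 1 of the fitted tensor. Let $S$ be its block with old indices in modes 2 and 3. The old columns contribute a matrix in the range of $\Pi$, up to $\tilde O(\gamma^4)$. The new column contributes $\gamma^2\mu_2\mu_3\,\mathbf e\circ\mathbf e+\tilde O(\gamma^3)$.

For $i\le R$, stationarity in $x(a_i)$ says that the corresponding residual matrix is orthogonal to $b_i\circ c_i$. Its old–old block is $-S$, and its two off-diagonal blocks are $\tilde O(\gamma)$. The new coordinates of $b_i$ and $c_i$ are $\tilde O(\gamma^2)$. Hence $\Pi S=\tilde O(\gamma^3)$, and

$$S=\gamma^2\mu_2\mu_3\,(I-\Pi)(\mathbf e\circ\mathbf e)+\tilde O(\gamma^3).$$

Define the complex trilinear form $W(a,b,c)=\overline{x(a)}\,z(b)\,\langle c,\mathbf e\rangle$. Since $z(\mathbf e)=0$, its value on the fitted tensor is

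$$\Omega=-\gamma^2\mu_2\mu_3\,\omega+\tilde O(\gamma^3).$$

By (T3) and the choice of $\gamma$, we have $\operatorname{Re}\Omega\le-K^{-O(1)}$.

**Coupling the components.** Add $-\delta\operatorname{Re}W$ to the tensor. This form is invariant under $g_\theta$, because $x$ and $z$ both have frequency $N$. Drop the constraint $\operatorname{Im}z(b_R)=0$. Parametrize the enlarged slice by applying $g_{\psi/N}$, on the old coordinates only, to a point $u$ of the previous slice.

Up to a constant, the objective becomes $F_{\theta+\psi/N}(u)+\delta\chi(u,\psi)$. At the previous critical point, $\chi=2\operatorname{Re}(e^{\mathrm i\psi}\Omega)$. This has a minimum at $\psi_0=-\arg(-\Omega)\in(-\pi/2,\pi/2)$, continuous in $\theta$, with second derivative $2|\Omega|$. The first two derivatives of $F_{\theta+\psi/N}-F_\theta$ are $\tilde O(1/N)\le\delta^2$. So Lemma 4(b) gives (T2), with the last new wheel as the new coordinate $z$.

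The new curve is within any prescribed fixed power of $1/K$ of $g_{\psi_0/N}v(\theta)\oplus(a',b',c')$. At this direct sum, the Khatri–Rao products have $\sigma_{\min}\ge K^{-O(1)}$, the new coordinate $z$ equals $1$, and the new $\omega$ equals $c_0'^2/(\|b'\|^2\|c'\|^2)=\Theta(1)$. This gives (T3).

Finally, $\partial_\theta\mathcal X_\theta$ is unchanged, which gives (T1). The slope bound follows because $\|\partial_\theta\mathcal X_{\theta+\psi_0/N}-\partial_\theta\mathcal X_\theta\|\le2K/N$. ∎

### A.5. Assembling the Train

Let $N=N_R$ be a large power of two. For $i=R,\dots,2$, put $K_{i-1}=\log_2N_i$ and let $N_{i-1}$ be the least power of two that is at least $K_{i-1}^D$. Suppose that $N_1$ exceeds a large absolute constant $N_*$.

Apply Lemma 6 to $N_1$, with the least $k$ such that $k^{k/2}\ge N_1$. Then $k=\Theta(\log N_1/\log\log N_1)$ and $k^{O(\sqrt k)}=N_1^{o(1)}$. If $R\ge2$, we therefore have a $(K_1,N_1)$-train. Apply Lemma 7 repeatedly, with $m=1+\log_2(N_i/N_{i-1})$. This is allowed because $K_{i-1}^D=(\log_2N_i)^D\le K_i$ at each intermediate stage.

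The result is a $(K,N)$-train with $K=N^{o(1)}$ and dimensions $O(\log^2N)$. The errors $1/k$ and $1/K_i$ have a small sum. So, uniformly in $R$:

- $\|\mathcal X\|^2=\Theta(k)$, and $\mathcal X$ and the factors of $v$ have spectral norm $O(1)$.
- The slope is within $\tau/10$ of $-\tau\sin\theta$.
- $\|Jv\|=O(N)$. Indeed, the newest coordinates of $v$ have norm $O(1)$, and the others contribute $O(N_{R-1}K_{R-1})$.

### A.6. Runs Cannot Leave the Valley

Implied constants may now depend on $M$. Let $p_0$ be $g_{\pi/2}v(\pi/2)$, normalized.

For $p$ near a rescaled copy of the curve $g_\theta v(\theta)$, let $\bar p$ be the rescaling of $p$ with $\langle a_i,\mathbf e_i\rangle=\langle b_i,\mathbf e_i\rangle=1$. Define $\theta$ by $N\theta=\arg z(\bar b_R)$, continued along the run from $\theta_0=\pi/2$. Put

$$u=g_{-\theta}\bar p\in\Sigma,\qquad\epsilon=\|u-v(\theta)\|,\qquad h(\theta)=F_\theta(v(\theta)),\qquad\Phi=F(p)-h(\theta).$$

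These quantities are unaffected by rescaling. The implicit function theorem gives $\|v'\|\le K^{O(1)}$. The derivative $h'$ is the slope, so $|h'|\le1$.

When $\epsilon\le1/4$, Assumptions 1 and 3 make the rescaling factors $\Theta(1)$ in modulus. Thus $\|\nabla\theta\|\lesssim1/N$, and $u$ has derivative $O(K)$. By (T2) there is $\epsilon_0=K^{-O(1)}$ such that, for $\epsilon\le\epsilon_0$,

$$\frac{\epsilon^2}{4K}\le\Phi\le K^{O(1)}\epsilon^2,\qquad\frac\epsilon K\lesssim\|\nabla F(p)\|\lesssim K^{O(1)}\epsilon+\frac1N.\tag{4}$$

**The run is trapped.** We show by induction that $\epsilon_t\le\epsilon_0$ and $\Phi_t\le1/N$. Both quantities vanish at $t=0$. If the bounds hold at time $t$, then (2) and (4) show that $\epsilon_t$ and the step are $O(K^{O(1)}N^{-1/2})$. Since $K=N^{o(1)}$, this gives $\epsilon_{t+1}\le\epsilon_0$. Also, by (2),

$$\Phi_{t+1}-\Phi_t\le-\Omega\big(\|\nabla F(p_t)\|^2\big)+O\big(\|\nabla F(p_t)\|/N\big).$$

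So either $\Phi$ does not increase, or $\|\nabla F(p_t)\|\lesssim1/N$. In the second case (2) and (4) give $\epsilon_{t+1}\lesssim K^{O(1)}/N$. Then $\Phi_{t+1}\lesssim K^{O(1)}/N^2$, which is below $1/N$. This completes the induction.

**The run is slow.** Since $\Phi_t\ge0=\Phi_0$, we have $F(p_0)-F(p_t)\le|\theta_t-\theta_0|$. By (2) and Cauchy–Schwarz,

$$|\theta_t-\theta_0|\lesssim\frac1N\sum_{s<t}\|\nabla F(p_s)\|\lesssim\frac{\sqrt{t\,|\theta_t-\theta_0|}}N .$$

Hence $|\theta_t-\theta_0|\lesssim t/N^2$. Choose the power of two $N=\Theta(\sqrt T)$ so that $|\theta_t-\pi/2|\le1$ for $t\le T$. Taking $\epsilon_0$ small enough, for these $t$ we have

$$\tau/4\le|(\partial_\theta F_\theta)(u)|=|\langle\nabla F(\bar p_t),J\bar p_t\rangle|\lesssim N\,\|\nabla F(p_t)\|.$$

This is the gradient bound of Theorem 1.

**Parts (a) and (b).** The factor $C$ is unconstrained in $\Sigma$, so the residual at $p_0$ is orthogonal to $[\![p_0]\!]$. Thus $F(p_0)=\|\mathcal X\|^2-\|[\![p_0]\!]\|^2$.

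For fixed $R$ we have $\log N_1=\Theta(\log^{(R)}T)$, so $k=\Theta(\Lambda_R(T))$. Since $\|[\![p_0]\!]\|$ is bounded, this proves (a). For (b), take the largest $R$ with $N_1\ge N_*$. Then $N_1$ and $k$ are $O(1)$, and $R=O(\log^*T)$.

**Part (c).** In the induction above, a normalized iterate with $\epsilon_t\le\epsilon_0$ has factors bounded by an absolute constant. Its gradient is $o(1)$, so its unsketched updates are $o(1)$. By § 2, the sweep satisfies Assumptions 1–3 for $M\ge M_0(\lambda)$, and the induction continues.

Now let $R=1$ and omit normalization. Put $\beta=\langle\mathcal X-[\![p]\!],[\![p]\!]\rangle$, which vanishes at $p_0$. An update $a^+=a+\Delta$ satisfies

$$(\lambda+\|b\|^2\|c\|^2)\langle\Delta,a\rangle=\beta,\qquad\beta^+=\lambda\langle\Delta,a+\Delta\rangle,$$

and likewise for $b$ and $c$. So $\beta$ stays nonnegative and no factor norm ever decreases. The three norms start at $\Theta(1)$, and their product is $O(1)$ in the valley. They therefore remain $\Theta(1)$, and the same induction applies. ∎

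## B. Proof of Theorem 2

### B.1. Near-Critical Values

We use two published bounds for a smooth compact hypersurface of degree $d\ge2$ inside a ball of radius $r$ in $\mathbb R^n$. It has at most $d(2d-1)^{n-1}$ components (Milnor, 1964). Each component has geodesic diameter $O(r\sqrt n\,d(4d-5)^{n-2})$ (D'Acunto & Kurdyka, 2006). They give the following form of Yomdin's theorem.

**Lemma 8 (Polynomials)** *Let $q$ be a polynomial of degree at most $d$ on $\mathbb R^n$, with $d\ge2$. Its values on $\{\|x\|\le r,\ \|\nabla q\|\le\varepsilon\}$ are covered by $d^{O(n)}$ intervals of length $r\varepsilon$.*

*Proof.* Choose a regular level in $(2,3)$ of the polynomial $(\|x\|^2+s^2)/r^2+\|\nabla q(x)\|^2/\varepsilon^2$ on $\mathbb R^{n+1}$. This level set lies in a ball of radius $\sqrt3r$, and its projection contains the given set. On it, $\|\nabla q\|\le\sqrt3\varepsilon$. Integrate $\nabla q$ along geodesics in each component. ∎

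The next lemma is free of the ambient dimensions. Consider

$$\mathcal L(Z,\mathcal G,y)=\|\mathcal X-\mathcal G\times Z\|^2+\phi(\mathcal G,y),$$

where $\mathcal G$ and $y$ have at most $M'$ entries and $\phi$ is a polynomial of degree at most five. Let $W_1=G_{(1)}(Z_3\otimes Z_2)^T$, and define $W_2,W_3$ similarly. Call a point *$(\rho,\varepsilon)$-admissible* if it has norm at most $M'$, each $W_iW_i^T\succeq\rho^2I$, and $\|\nabla\mathcal L\|\le\varepsilon$.

**Lemma 9 (Dimension Reduction)** *Let $0<\rho\le1$ and $k=(1+\|\mathcal X\|^2)\rho^{-8}$. Suppose that $\varepsilon$ is sufficiently small and $\ell=\log(1/\varepsilon)\ge k$. The values of $\mathcal L$ at admissible points are covered by $\ell^{O(k)}$ intervals of length $\varepsilon$. The constants depend only on $M'$.*

*Proof.* Fix small constants $\kappa_2\ll\kappa_1$ and put $\beta=\kappa_2\rho^4$. In mode $i$, consider the span of the left singular vectors of $X_{(i)}$ with singular value above $\beta$. It has dimension at most $\|\mathcal X\|^2/\beta^2=O(k)$. Let $w_i$ be the part of $Z_i$ orthogonal to this span. Let $u$ collect $\mathcal G$ and the remaining parts of the $Z_i$, so that $u$ has $O(k)$ coordinates.

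Projecting $\mathcal X$ onto the three spans changes it by at most $3\beta$ in spectral norm. Hence $\mathcal L=\mathcal L_0(u,y)+\mathcal R(u,w)$, where $\mathcal L_0$ is a polynomial of degree at most eight and

$$\mathcal R=\sum_i\operatorname{tr}\big(w_i\Gamma_i(u)w_i^T\big)+(\text{terms of degree}\ge4\text{ in }w)+\mathcal R_X .$$

Here $\Gamma_i(u)$ is $W_iW_i^T$ evaluated at $w=0$. Only $\mathcal R_X$ involves $\mathcal X$. It and its derivatives are $O(\beta)$ on bounded complex sets.

At an admissible point, $\nabla_{w_i}\mathcal L=2w_iW_iW_i^T+O(\beta)$ and $\varepsilon\le\beta$. So $\|w\|\lesssim\kappa_2\rho^2$ and $\Gamma_i(u)\succeq\rho^2I/2$.

Fix the coordinate $u_0$ of such a point, and let $H_0\succeq\rho^2I$ be the Hessian of the first sum at $u_0$. On the complex domain $\|u-u_0\|,\|w\|\le\kappa_1\rho^2$, we have

$$\|\nabla_w^2\mathcal R-H_0\|_2\le\rho^2/2,\qquad\nabla_w\mathcal R(u,0)=O(\beta).$$

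Therefore $w\mapsto w-H_0^{-1}\nabla_w\mathcal R$ is a $\frac12$-contraction of the $w$-ball into itself. Its fixed point $w(u)$ is holomorphic, and real for real $u$. Every admissible point over this $u$-ball satisfies $\|w-w(u)\|\le2\varepsilon/\rho^2$.

The function $\mathcal R(u,w(u))$ is holomorphic and bounded. By Cauchy's estimates, its Taylor polynomial of degree $O(\ell)$ approximates it and its gradient within $\varepsilon$ on the ball of half the radius. Add $\mathcal L_0$ to obtain a polynomial $q(u,y)$. At admissible points over the smaller ball,

$$|q-\mathcal L|+\|\nabla q\|\lesssim\varepsilon/\rho^2 .$$

Since $\rho^{-2}\le\ell$, Lemma 8 covers these values of $\mathcal L$ by $\ell^{O(k)}$ intervals of length $\varepsilon$. Finally, $\ell^{O(k)}$ of the smaller balls cover all admissible $u$. ∎

### B.2. Induction on the Rank

Implied constants now depend on $M$ and $R$. Put $\bar F=\max\{F(p_0),1\}$ and $\Lambda=\Lambda_R(T)$. Assumption 1 gives $F(p_t)=\|\mathcal X\|^2+O(1)$. So the total decrease is $O(1)$, and $\|\mathcal X\|^2\lesssim\bar F$. If $\bar F\ge\Lambda$, the theorem follows from (2). Assume that $\bar F<\Lambda$.

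Let $\eta=T^{-1/3}$. Let $\mathcal V$ be the $\eta$-neighborhood of the set of values $F(p)$ at points that satisfy Assumption 1 and $\|\nabla F(p)\|\le\eta$. It suffices to prove

$$\operatorname{meas}(\mathcal V)\lesssim\bar F/\Lambda.\tag{5}$$

Indeed, by (2), all but $O(T^{2/3})$ sweeps have both gradient and decrease at most $\eta$. Their intervals $[F(p_{t+1}),F(p_t)]$ lie in $\mathcal V$ and have disjoint interiors. One of them has length $O(\bar F/(T\Lambda))$, and (2) gives the theorem.

**The scales.** Put $\rho_R=\eta$ and $\rho_{r-1}=(\log(1/\rho_r))^{-1/20}$. For large $T$ we have $\rho_1>\dots>\rho_R$ and $\log(1/\rho_1)=\Theta(\log^{(R)}T)$. In particular, $1/\rho_1$ exceeds every fixed power of $\Lambda$.

**Removing terms.** Take $p$ as in the definition of $\mathcal V$, and let $\mathcal Y=[\![p]\!]$. Suppose the current decomposition has $r\ge2$ terms and some Khatri–Rao product has $\sigma_{\min}<\rho_{r-1}$. Say $\|\sum x_i\,b_i\circ c_i\|<\rho_{r-1}$ for a unit vector $x$ whose entry of largest modulus is $x_r$. Delete term $r$ and replace each remaining $a_i$ by $a_i-(x_i/x_r)a_r$. This changes the tensor by $O(\rho_{r-1})$.

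Repeating this, we stop at some $\mathcal Y'=[\![A',B',C']\!]$ with $r$ terms and $\|\mathcal Y-\mathcal Y'\|\lesssim\zeta:=\rho_r$. Its factors are bounded and lie in the original column spaces. Either $r=1$, or all three Khatri–Rao products have $\sigma_{\min}\ge\rho_{r-1}$.

After padding with zeros if necessary, write $p=(U_1\hat A,U_2\hat B,U_3\hat C)$, where each $U_i$ has $R$ orthonormal columns. Put $\hat p=(\hat A,\hat B,\hat C)$. Since $\|X_{(1)}(U_3\otimes U_2)\|\le RM$, and similarly in the other modes, the following estimates do not depend on the dimensions.

Let $\mathcal E'=\mathcal X-\mathcal Y'$. From $\nabla_AF\,A^T=-2(X_{(1)}-Y_{(1)})Y_{(1)}^T$ and its analogues, we get

$$E'_{(i)}Y'^{\,T}_{(i)}=O(\zeta)\quad(i=1,2,3),\qquad F(p)=\|\mathcal E'\|^2+O(\zeta).\tag{6}$$

**The case $r=1$.** Let $L$ be a large constant. We have $F(p)=\|\mathcal X\|^2-\|\mathcal Y\|^2+O(\eta)$. So the points with $\|\mathcal Y'\|^2\le L\bar F/\Lambda$ contribute one interval of length $O(L\bar F/\Lambda)$.

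Otherwise choose a dyadic $s$ with $s\le\|\mathcal Y'\|<2s$. There are $O(\log\Lambda)$ choices. Write $\mathcal Y'/s$ with unit vectors $Z_i$ and a scalar core in $[1,2)$. By (6), this point is $(1,\sqrt{\rho_1})$-admissible for the tensor $\mathcal X/s$, with $\phi=0$.

In Lemma 9 we now have $k=1+O(\Lambda/L)$ and $\ell=\Theta(\log^{(R)}T)$. Since $\Lambda\log\ell=\Theta(\log(1/\rho_1))$, a large enough $L$ makes $\ell^{O(k)}\le\rho_1^{-1/8}$. These points therefore contribute measure $O(\rho_1^{1/4})$ to $\mathcal V$.

**The case $r\ge2$.** The reduced factors need not be near-critical for the rank-$r$ problem. We recover near-criticality by introducing a Lagrange multiplier.

Let the columns of $P_1$ be the right singular vectors of $A'$ with singular value at least $\sqrt\zeta$. Put $Z_1=A'P_1$ and $A''=Z_1P_1^T$, and treat the other modes likewise. Set

$$\mathcal G=[\![P_1^T,P_2^T,P_3^T]\!],\qquad\mathcal E''=\mathcal X-\mathcal G\times Z .$$

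Each factor has changed by $O(\sqrt\zeta)$, so $\mathcal G\times Z=\mathcal Y+O(\sqrt\zeta)$. The matrix $W_1=P_1^T(C''\odot B'')^T$ satisfies $W_1W_1^T\succeq(\rho_{r-1}/2)^2I$. By (6), $E'_{(1)}(C'\odot B')A'^T=O(\zeta)$. Dividing by the retained singular values gives $E''_{(1)}W_1^T=O(\sqrt\zeta)$. The same statements hold in modes 2 and 3.

Now take $y=(D,\hat p,\mathcal N)$ and

$$\phi=2\langle\mathcal N,\ \mathcal G\times D-[\![\hat p]\!]\rangle .$$

Evaluate $\mathcal L$ at $D_i=U_i^TZ_i$ and $\mathcal N=\mathcal E''\times(U_1^T,U_2^T,U_3^T)$. This point is bounded, and $\mathcal L=F(p)+O(\sqrt\zeta)$ there. Its partial gradients are

$$\nabla_{\mathcal G}\mathcal L=0,\qquad\nabla_{Z_i}\mathcal L=-2E''_{(i)}W_i^T,\qquad\nabla_{D_i}\mathcal L=2U_i^TE''_{(i)}W_i^T,$$

$$\nabla_{\mathcal N}\mathcal L=2(\mathcal G\times D-[\![\hat p]\!]),\qquad\nabla_{\hat A}\mathcal L=U_1^T\nabla_AF(p)+O(\sqrt\zeta),$$

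and similarly for $\hat B$ and $\hat C$. All are $O(\sqrt\zeta)$, so the point is $(\rho_{r-1}/2,\,O(\sqrt{\rho_r}))$-admissible.

The function $\mathcal L$ depends only on $\mathcal X$ and on the shape of $\mathcal G$, and there are at most $R^3$ shapes. Since $\|\mathcal X\|^2\lesssim\Lambda$, Lemma 9 applies with

$$k\le\rho_{r-1}^{-10}=\sqrt{\log(1/\rho_r)},\qquad\ell=\Theta(\log(1/\rho_r)).$$

It gives $\rho_r^{-o(1)}$ intervals of length $O(\sqrt{\rho_r})$. So these points contribute measure $O(\rho_r^{1/4})$ to $\mathcal V$.

Summing over $r$ gives $\operatorname{meas}(\mathcal V)\lesssim\bar F/\Lambda+\rho_1^{1/4}\lesssim\bar F/\Lambda$. This is (5), and Theorem 2 follows. ∎
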